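# BITS, DATA, AND SHORTLISTS: THE MINIMAX RATE OF REUSABLE PREFERENCE COMPRESSION IN DIMENSION THREE AND ABOVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform that stores a short description of each user's preferences, and later uses it to choose from priced menus, can buy accuracy in three ways. It can store more bits, fit its code to data from other users, or show a shortlist and let the user finish the choice. We determine the exchange rates among these resources. Valuations are linear in a type from a convex body of dimension $r\ge3$, and a menu is any finite set of priced lotteries. With $K$ labels, $n$ independent training users from an unknown population, and shortlists of length $L$, the minimax population-average regret on the worst menu has order

$$\big(K\cdot\min\{K,n+1\}\cdot L^2\big)^{-1/r}.$$

There are no logarithmic factors, and the constants depend only on the type and outcome spaces. The covering rate $K^{-1/r}$ of *The Price of Compressing Preferences* is the corner $n=0$, $L=1$. The same law, with $T$ in place of $n+1$, governs the average regret of an arbitrary sequence of $T$ users when the code may adapt to earlier labels. Both rates are attained by deterministic, though computationally inefficient, procedures that observe only labels. The converse constructs a hard menu from entropic optimal transport and a reverse logarithmic Sobolev inequality.

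## 1 INTRODUCTION

A stored preference representation is rarely a decision system's only source of information. Its codebook is trained on other users, and the final decision is often left to the user, who picks from a few retrieved options. The number of bits that must be stored therefore depends on how much data is available and how much can be asked later.

Anonymous (2027), henceforth PCP, studies a label chosen before a priced menu is revealed. It proves that the number of labels needed for uniform regret $\varepsilon$ is a covering number. For linear valuations with $r$ strategically visible dimensions, this costs $r\log_2(1/\varepsilon)+O(1)$ bits. That count excludes interaction after the menu is known. PCP also learns codebooks from samples, but does not determine what a sample can save. We answer both questions for regret averaged over users and maximized over menus.

Neighboring literatures treat these resources separately. For scalar values with known independent priors, $K$ messages give welfare loss of order $K^{-2}$ (Blumrosen et al., 2007; Blumrosen & Feldman, 2006). For a known menu, polytope approximation gives a shortlist with regret $O(L^{-2/r})$ (Dudley, 1974). Kartowsky & Tal (2017) obtain the analogous exponent for preserving the mutual information of a known channel. Whitmeyer (2026) characterizes the finite summaries that are undominated across decision problems, and Harbuzova et al. (2026) construct a codebook that is nearly optimal for all quadratic distortions. Empirical quantization theory studies excess squared error (Bartlett et al., 1998). For that loss, a grid chosen without data already has the best worst-case order. Here data changes the order, because a menu can place its indifference surfaces inside the very cells where the population lives.

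Our construction repeatedly quantizes for a weighted average of menus, and raises the weights of menus that were poorly served. The cells are Macbeath regions (Macbeath, 1952; Ewald et al., 1970), counted by a volume-product argument in the spirit of Arya et al. (2022). The weights come from chained and nested exponential weighting (Cesa-Bianchi et al., 2017; Martin et al., 2022). An online-to-batch argument (Cesa-Bianchi et al., 2004), combined with a geometric averaging step, produces one fixed codebook. The converse uses the Gibbs conditions familiar from rational inattention (Matějka & McKay, 2015) and an entropy inequality of Artstein-Avidan et al. (2012). These tools are established. The contribution is the joint law that they yield.

**Contributions.** First, for $r\ge3$ we determine the order of minimax regret jointly in labels, samples, and shortlist length (Theorem 3.1). Second, we prove the same law for arbitrary sequences of users, with no statistical assumption (Theorem 3.2). Third, we prove a converse for arbitrary measurable encoder cells in every dimension: their number and volumes alone force the existence of one menu on which all shortlists incur regret (Proposition 6.2).

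## 2 ECONOMIC TASK AND ITS THREE RESOURCES

This section defines the two problems that we solve. In both, labels are assigned before the menu is known, and the menu may be chosen with knowledge of the code.

Let $\Theta,Y\subset\mathbb R^r$ be convex bodies, meaning compact convex sets with nonempty interior. A *menu* $M$ is a nonempty finite set of options $(y,p)\in Y\times\mathbb R$. Type $\theta\in\Theta$ obtains utility $\langle\theta,y\rangle-p$. For PCP's valuations $\langle\theta,\psi(x)\rangle$, the set $Y$ is the convex hull of the outcome features, so an option is a priced lottery.

A user shown a nonempty *shortlist* $\Lambda\subseteq M$ takes her best option in it. The menu's value and her regret are

$$f_M(\theta)=\max_{(y,p)\in M}\{\langle\theta,y\rangle-p\},\qquad \operatorname{Reg}_\theta(\Lambda;M)=f_M(\theta)-f_\Lambda(\theta).$$

Choosing from $L$ options conveys at most $\log_2L$ follow-up bits. The case $L=1$ is PCP's response rule.

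**Definition 2.1 (Learned representation).** A learner receives a sample $\mathcal S$ of $n$ independent types from an unknown distribution $\mu$ on $\Theta$. It outputs an encoder $E:\Theta\to\{1,\dots,K\}$ and shortlists $\Lambda(z,M)$ of length at most $L$. Set

$$\mathfrak R(K,n,L)=\inf_{\text{learners}}\ \sup_\mu\ \mathbb E_{\mathcal S}\ \sup_M\int\operatorname{Reg}_\theta\big(\Lambda(E(\theta),M);M\big)\,d\mu(\theta).$$

**Definition 2.2 (Sequential representation).** Types $\theta_1,\dots,\theta_T$ arrive in order. User $t$ reports one of $K$ labels, using a deterministic encoder determined by the earlier labels. Afterwards a menu is revealed. Each user receives a shortlist $\Lambda_t$ of length at most $L$, which may depend on the menu and all labels. Set

$$\mathfrak R^{\rm seq}(K,T,L)=\inf_{\text{schemes}}\ \sup_{\theta_1,\dots,\theta_T}\ \sup_M\ \frac1T\sum_{t=1}^T\operatorname{Reg}_{\theta_t}(\Lambda_t;M).$$

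All rules are jointly Borel in the data and the type for each fixed menu. The environment enters through two scales,

$$\Delta=\max_{\theta,\theta'\in\Theta,\ y,y'\in Y}\langle\theta-\theta',y-y'\rangle,\qquad \omega=r\,(|\Theta|\,|Y|)^{1/r},$$

where $|\cdot|$ denotes volume. The first is PCP's strategic diameter. Throughout, $C$ denotes an absolute constant that may change between occurrences, and $\log$ is natural.

## 3 MINIMAX REGRET OBEYS A SINGLE EXCHANGE LAW

We now state the main results. Sections 4 and 5 develop the upper bounds, and Section 6 develops the converses.

**Theorem 3.1 (Labels, data, and shortlists).** *Let $r\ge3$. For all integers $K,L\ge1$ and $n\ge0$,*

$$\frac{\omega}{8\pi e^2}\ \le\ \big(K\min\{K,n+1\}L^2\big)^{1/r}\,\mathfrak R(K,n,L)\ \le\ Cr^4\Delta .$$

*The upper bound is attained by a deterministic learner that observes only one $K$-valued label from each training user, through adaptively chosen encoders. When $L=1$, it best responds to a fixed surrogate valuation for each label. The lower bound holds for every $r\ge1$.*

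**Theorem 3.2 (Arbitrary sequences of users).** *Let $r\ge3$. For all integers $K,T,L\ge1$,*

$$\frac{\omega}{4\pi e^2}\ \le\ \big(K\min\{K,T\}L^2\big)^{1/r}\,\mathfrak R^{\rm seq}(K,T,L)\ \le\ Cr^2\Delta .$$

**Corollary 3.3 (The law in bits).** *Let $r\ge3$, and let $\Theta$ be a ball of the strategic norm $\theta\mapsto\max_{y,y'\in Y}\langle\theta,y-y'\rangle$. Put*

$$H=\log_2K+\log_2\min\{K,n+1\}+2\log_2L .$$

*Then $\mathfrak R(K,n,L)\le\varepsilon\Delta$ requires $H\ge r\log_2(1/\varepsilon)-Cr$, and it holds whenever $H\ge r\log_2(1/\varepsilon)+Cr\log r$.*

Up to these additive terms, there are two regimes. While there are fewer training users than labels, doubling the data saves one stored bit per user, and one follow-up bit replaces two stored bits. Once there are as many training users as labels, more data does not improve the order, and stored and follow-up bits have equal value. In particular, PCP's bit count can be halved, and the sample size needed to halve it has order $\varepsilon^{-r/2}$. Theorem 3.2 shows that this saving comes from many users facing the same menu, and needs no underlying distribution.

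The upper bounds apply directly to PCP's menus without lotteries. The lower bounds apply to such menus, with an additive loss $\eta$, when the outcome features form an $\eta$-net of $Y$ in the sense of Section 6. Some richness is necessary, since a shortlist containing every outcome has zero regret.

Proofs of the three statements are deferred to Appendix A.4.

## 4 WHAT A FLAT CELL IMPLIES FOR SHORTLISTS

This section reduces regret to the failure of a menu's value function to be affine on a cell. It then describes the cells that we use.

Translating $\Theta$ only changes prices, and translating $Y$ changes no comparison. After translating and scaling, assume $0\in\Theta\cap Y$ and $\Delta=1$. Let $B=\Theta-\Theta$, with associated norm $\|\cdot\|$ and polar $B^\circ$. Then $\Theta\subseteq B$ and $Y\subseteq B^\circ$, so every $f_M$ is convex and 1-Lipschitz.

Let $\mathcal F$ consist of the convex 1-Lipschitz functions on $\mathbb R^r$ that satisfy

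$$f(0)=0,\qquad f(x)=\min_{z\in2B}\{f(z)+\|x-z\|\}.$$

Each menu has an *associated* $f\in\mathcal F$, which equals $f_M-f_M(0)$ on $2B$. We give $\mathcal F$ the uniform distance on $\mathbb R^r$. This equals the uniform distance on $2B$, so $\mathcal F$ has diameter at most 4.

Define the *bend* of $f$ on a convex body $P$, and the second difference of $f$, by

$$w(f;P)=\min_{\ell\text{ affine}}\ \operatorname{osc}_P(f-\ell),\qquad q_f(x,u)=f(x+u)+f(x-u)-2f(x).$$

Here $\operatorname{osc}$ is the maximum minus the minimum. If $\ell$ is an affine function supporting the convex function $f$ at $x$, then

$$0\le(f-\ell)(x+u)\le q_f(x,u).\tag{1}$$

**Lemma 4.1 (Refining and shortlisting).** *Let $A\subseteq B$ be an origin-symmetric convex body, $c\in\mathbb R^r$, and $J\ge1$ an integer. The set $\Theta\cap(c+A)$ has a partition into at most $J$ Borel pieces with the following property. For every menu, with associated function $f$, each piece has a shortlist of length at most $L$ whose regret throughout the piece is at most*

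$$C\,w(f;c+2A)\,(JL^2)^{-1/r}.$$

*For $L=1$, any best option of any fixed member of the piece suffices.*

It therefore suffices to learn $N=\min\{K,n+1\}$ cells on which every menu has average bend of order $N^{-2/r}$. Taking $J\approx K/N$ then gives Theorem 3.1.

For a convex 1-Lipschitz function $g$ and a level $0<\varepsilon\le1$, define the Macbeath region

$$S_g(x)=\{u\in B:q_g(x,u)\le\varepsilon\}.$$

It is an origin-symmetric convex body.

**Lemma 4.2 (Geometry of the regions).**

*(a) If $x'\in x+S_g(x)/16$, then $S_g(x)\subseteq4S_g(x')$ and $S_g(x')\subseteq4S_g(x)$.*

*(b) For $0<\eta\le1$, the set $2B$ is covered by at most $(C/(\eta\sqrt\varepsilon))^r$ sets of the form $c+\eta S_g(c)$.*

*(c) If $g=\sum_i\lambda_ig_i$ is a finite convex combination of convex functions, then for every $x$,*

$$\sum_i\lambda_i\max_{u\in S_g(x)/(2r)}q_{g_i}(x,u)\le2\varepsilon .$$

Part (b) also gives the entropy bound of Bronshtein (1976), with the dependence on dimension that we need.

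**Lemma 4.3 (Entropy of menus).** *Every subset of $\mathcal F$ of diameter at most $\delta\le4$ can be partitioned into at most $\exp\big((C/\sqrt\delta)^r\big)$ sets of diameter at most $\delta/2$.*

The proofs are in Appendix A.1.

## 5 LEARNING A CODEBOOK FROM LABELS

We first construct a weighting of menus, then use it to encode a sequence of users, and finally freeze the result into one codebook. Throughout this section, $r\ge3$ and $\varepsilon\le1$ is a power of two.

**Lemma 5.1 (Stable weights).** *There are an absolute constant $C_1$, a finite $\varepsilon/4$-net $\mathcal N\subset\mathcal F$, and a smooth function $\Psi:\mathbb R^{\mathcal N}\to\mathbb R$ whose gradient $\lambda(U)$ is always a probability vector, such that:*

*(a) $\max_fU(f)\le\Psi(U)$ for all $U$, and $\Psi(0)\le\varepsilon(C_1/\sqrt\varepsilon)^r$.*

*(b) If $V:\mathcal N\to\mathbb R$ is 12-Lipschitz, then for all $U$ and $s\in[0,1]$, coordinatewise,*

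$$\lambda(U)/\sqrt2\ \le\ \lambda(U+sV)\ \le\ \sqrt2\,\lambda(U).$$

**The adaptive quantizer.** Start with $U_0=0$. At step $t$:

1. Form $g_t=\sum_{f\in\mathcal N}\lambda_f(U_{t-1})f$, and write $S_t=S_{g_t}$.
2. Use Lemma 4.2(b) to cover $\Theta$ by at most $(Cr/\sqrt\varepsilon)^r$ cells $c+S_t(c)/(16r)$. Let $c_t(x)$ be the center of the first cell containing $x$.
3. Receive $c_t(\theta_t)$ and set $U_t=U_{t-1}+G_t(\theta_t,\cdot)$, where

$$G_t(x,f)=\max\big\{q_f(c_t(x),u):u\in S_t(c_t(x))/(2r)\big\}.$$

The update depends on $\theta_t$ only through its cell. By (1),

$$w\big(f;\ c_t(x)+S_t(c_t(x))/(2r)\big)\le G_t(x,f).\tag{2}$$

**Proposition 5.2 (Sequential certificate).** *If $T\ge(C_1/\sqrt\varepsilon)^r$, then every sequence of types and every $f\in\mathcal F$ satisfy*

$$\frac1T\sum_{t=1}^TG_t(\theta_t,f)\le5\varepsilon.$$

**Freezing the codebook.** Intersecting all the partitions would create too many cells, so we average the functions that generate them. After $n$ steps, put $\bar g=\frac1n\sum_tg_t$. Cover $\Theta$ by at most $(Cr^2/\sqrt\varepsilon)^r$ cells $c+A_c$, where $A_c=S_{\bar g}(c)/(1000r^2)$. Let $c(x)$ be the center of the first cell containing $x$.

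**Proposition 5.3 (Population certificate).** *If the types are independent draws from $\mu$ and $n\ge(C_1/\sqrt\varepsilon)^r$, then*

$$\mathbb E\sup_{f\in\mathcal F}\int w\big(f;\ c(x)+2A_{c(x)}\big)\,d\mu(x)\le20\varepsilon .$$

The proofs are in Appendix A.2.

## 6 INFORMATION REQUIRED BY ANY REPRESENTATION

A converse must handle cells that are disconnected, very thin, or interleaved, and it must defeat all of them with one menu. We obtain that menu from an entropy bound.

Write $h$ for differential entropy. A finite set $Y_0\subset Y$ is an *$\eta$-net* if every $y\in Y$ has some $y_0\in Y_0$ with $\langle u,y-y_0\rangle\le\eta$ for all $u\in\Theta-\Theta$.

**Lemma 6.1 (A hard menu for a given source).** *Let $X$ have a bounded density on $\Theta$, let $I_0\ge0$, and let $Y_0$ be an $\eta$-net. There are prices on $Y_0$ such that every random choice $\hat y\in Y_0$ with $I(X;\hat y)\le I_0$ has expected regret at least*

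$$\frac r{4\pi e^2}\exp\Big(\frac{h(X)+\log|Y|-2I_0}{r}\Big)-\eta .$$

Entropy enters once and information enters twice. This asymmetry produces the exchange rates.

**Proposition 6.2 (One menu against many cells).** *Let $P_1,\dots,P_T\subseteq\Theta$ be Borel sets of positive volume, and put $a=\frac1T\sum_t\log(|\Theta|/|P_t|)$. On any $\eta$-net there is a menu $M$ such that all shortlists $\Lambda_1,\dots,\Lambda_T$ of length at most $L$ satisfy*

$$\frac1T\sum_{t=1}^T\frac1{|P_t|}\int_{P_t}\operatorname{Reg}_\theta(\Lambda_t;M)\,d\theta\ \ge\ \frac{\omega}{4\pi e^2}\big(e^a\min\{e^a,T\}L^2\big)^{-1/r}-\eta .$$

The proofs are in Appendix A.3.

## 7 LIMITATIONS AND CONCLUSION

The guarantees average over users who face a common menu. They do not protect an individual against a menu tailored to her, which is the task that PCP solves. The learner maintains weights on a net whose size is exponential in a power of $1/\varepsilon$, and we give no efficient implementation. The factors $r^2$ and $r^4$ are not claimed to be optimal. Some restriction on dimension is necessary: for $r=1$, the upper bound of Theorem 3.1 fails by at least a logarithmic factor (Appendix A.4). We leave $r=2$ open.

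Under these conditions, storage, data, and follow-up interaction affect the order of minimax regret through one product. PCP's covering rate is the cost of having neither data nor interaction, and the product states how much each of them saves.

## A PROOFS

Let $D$ be the Euclidean unit ball. We use the following standard facts for an origin-symmetric convex body $A$ and an arbitrary convex body $Q$ in $\mathbb R^r$.

- **(F1)** For every integer $J\ge1$, at most $J$ translates of $3J^{-1/r}A$ cover $A$. This is the usual volume bound.
- **(F2)** $|A||A^\circ|\ge C^{-r}|D|^2$ (Bourgain & Milman, 1987), and $|Q-Q|\le4^r|Q|$ (Rogers & Shephard, 1957).
- **(F3)** There is an absolute integer $C_0$ such that, after a linear change of coordinates, each of $A$ and $A^\circ$ is covered by $C_0^r$ translates of $D$. This is Milman's M-position (Pisier, 1989, Chapter 7). Dual vectors are transformed by the inverse transpose, so pairings are preserved.

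### A.1 Proofs for Section 4

**Proof of Lemma 4.1.** Put $s=3J^{-1/r}$ and $A'=sA$. By (F1), we can partition $\Theta\cap(c+A)$ into at most $J$ Borel pieces, each contained in a translate of $A'$.

Fix a menu, and let $\ell$ attain $w=w(f;c+2A)$. Let $y(\theta)$ be a best option of $\theta\in\Theta\cap(c+A)$. For $u\in A$, the point $\theta+u$ lies in $(c+2A)\cap2B$. Since $y(\theta)$ is a subgradient of $f_M$ at $\theta$,

$$\langle u,y(\theta)-\nabla\ell\rangle\le(f-\ell)(\theta+u)-(f-\ell)(\theta)\le w .$$

Thus $y(\theta)\in\nabla\ell+sw(A')^\circ$.

The regret of $\theta$ from taking the best option of $\theta'$, plus the regret of $\theta'$ from taking that of $\theta$, equals

$$\langle\theta-\theta',\,y(\theta)-y(\theta')\rangle.\tag{3}$$

Both regrets are nonnegative, so (3) bounds each of them. Within one piece, (3) is at most $4sw$. This proves the lemma if $w=0$ or $L\le C_0^{2r}$, and it proves the last assertion.

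Otherwise, put $A'$ in M-position and consider a piece contained in $c'+A'$. Following Minty (1962), define

$$z(\theta)=(\theta-c')+\frac{y(\theta)-\nabla\ell}{sw}\ \in\ A'+(A')^\circ .$$

By (F3), the right-hand set is covered by $C_0^{2r}$ translates of $2D$. By (F1), it is therefore covered by at most $L$ balls of radius $\rho=CL^{-1/r}$.

For each ball that meets the image of the piece, choose one type mapped into it and put her best option on the shortlist. If $z(\theta)$ and $z(\theta')$ lie in the same ball, the inequality $\langle u,v\rangle\le\|u+v\|_2^2/4$ bounds (3) by $sw\rho^2$. This is the claimed bound. ∎

**Proof of Lemma 4.2.** Write $S=S_g$.

*(a)* Suppose first that $x'\in x+S(x)/4$, and let $\ell$ support $g$ at $x$. By (1) and convexity, $0\le g-\ell\le\varepsilon/2$ on $x+S(x)/2$. For $u\in S(x)/4$, both $x'+u$ and $x'-u$ lie in that set, so $q_g(x',u)\le\varepsilon$. Hence $S(x)\subseteq4S(x')$.

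If $x'\in x+S(x)/16$, this inclusion gives $x\in x'+S(x')/4$. Exchanging the two points gives the other inclusion.

*(b)* We first prove

$$\int_{3B}\frac{dx}{|S(x)|}\le(C/\sqrt\varepsilon)^r.\tag{4}$$

The integral is invariant under linear changes of coordinates, so put $B$ in M-position. Define

$$\partial_\varepsilon g(x)=\{y:g(x')\ge g(x)+\langle x'-x,y\rangle-\varepsilon\ \text{ for all }x'\},\qquad Q(x)=\partial_\varepsilon g(x)+\varepsilon B^\circ .$$

Since $g$ is 1-Lipschitz, $Q(x)\subseteq2B^\circ$.

We claim that, for every boundary point $u$ of $S(x)$, the function $\langle u,\cdot\rangle$ has oscillation at least $\varepsilon/2$ on $Q(x)$. If $\|u\|=1$, the summand $\varepsilon B^\circ$ gives this.

Otherwise $q_g(x,u)=\varepsilon$. Let $\ell$ support $g$ at $x$. After possibly replacing $u$ by $-u$, we have $(g-\ell)(x+u)\ge\varepsilon/2$. Nonnegativity and convexity then give

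$$(g-\ell)(x+tu)\ge-\varepsilon+t\varepsilon/2\qquad\text{for all }t\in\mathbb R.$$

By Hahn–Banach, the right side extends to an affine minorant of $g-\ell$ on $\mathbb R^r$. This yields $y\in\partial_\varepsilon g(x)$ with $\langle u,y-\nabla\ell\rangle=\varepsilon/2$. Since also $\nabla\ell\in\partial_\varepsilon g(x)$, the claim follows.

Consequently $Q(x)-Q(x)\supseteq(\varepsilon/2)S(x)^\circ$, and (F2) gives

$$|Q(x)|\ge(\varepsilon/C)^r|D|^2/|S(x)|.\tag{5}$$

Let $\Omega=\{(x,y):x\in3B,\ y\in Q(x)\}$. Any two of its points satisfy

$$\langle x-x',y-y'\rangle\ge-2\varepsilon-12\varepsilon .$$

The first term comes from the two $\varepsilon$-subgradient inequalities, and the second from the summands $\varepsilon B^\circ$. If $x+y=x'+y'$, it follows that $\|x-x'\|_2^2\le14\varepsilon$. Integrating in the coordinates $(x,x+y)$ and using (F3),

$$|\Omega|\le|3B+2B^\circ|\cdot(14\varepsilon)^{r/2}|D|\le(C\sqrt\varepsilon)^r|D|^2 .$$

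Together with (5), this proves (4).

Now put $\kappa=\eta/17$. By (a), each set $c+\kappa S(c)$ with $c\in2B$ contributes at least $(\kappa/4)^r$ to the integral in (4). A maximal disjoint family of such sets therefore has at most $(C/(\eta\sqrt\varepsilon))^r$ members.

For any $x\in2B$, the set $x+\kappa S(x)$ meets a member $c+\kappa S(c)$ at some point $z$. By (a), $S(x)\subseteq4S(z)\subseteq16S(c)$. Hence $x\in c+17\kappa S(c)$.

*(c)* Let $q$ be a nonnegative even convex function with $q(0)=0$, and let $u$ be uniform on an origin-symmetric convex body $A$. We show that

$$\max_{A/(2r)}q\le2\,\mathbb E\,q(u).\tag{6}$$

Let $u_0$ attain the maximum, which we may assume is positive. Let $z\ne0$ be a subgradient at $u_0$, and put $b=\max_A\langle z,\cdot\rangle$. Since $\langle z,u_0\rangle\le b/(2r)$, we have $q(u)\ge q(u_0)$ whenever $|\langle z,u\rangle|\ge b/(2r)$.

By Brunn's theorem, the density of $\langle z,u\rangle$ is largest at zero. Its value there is at most $r/(2b)$, because $A$ contains two cones over its central section. Thus $\Pr(|\langle z,u\rangle|<b/(2r))\le1/2$, which proves (6).

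Apply (6) to each $q_{g_i}(x,\cdot)$ with $A=S(x)$. Summing with weights $\lambda_i$ gives the bound $2\,\mathbb E\,q_g(x,u)\le2\varepsilon$. ∎

**Proof of Lemma 4.3.** Fix $g$ in the given set. Apply Lemma 4.2(b) at level $\delta/4$ with $\eta=1/24$, obtaining at most $(C/\sqrt\delta)^r$ centers.

For a center $c$, let $\ell$ support $g$ at $c$. For every $f$ in the set, (1) shows that $f-\ell$ has oscillation at most $3\delta$ on $c+S_g(c)$. By convexity and symmetry, $f-\ell$ differs from its value at $c$ by at most $\delta/8$ on $c+S_g(c)/24$.

Divide $[-\delta,\delta]$ into eight equal intervals. Classify $f$ by the interval containing $f(c)-g(c)$ at each center. Two functions in one class differ by at most $\delta/4+2\delta/8=\delta/2$ on $2B$. There are at most $8^{(C/\sqrt\delta)^r}$ classes. ∎

### A.2 Proofs for Section 5

**Proof of Lemma 5.1.** Put $\delta_k=2^{2-k}$, and choose $m$ with $\delta_m=\varepsilon/4$. Repeated use of Lemma 4.3 gives a tree of nested partitions of $\mathcal F$. A node at depth $k$ has diameter at most $\delta_k$ and at most $\exp((C/\sqrt{\delta_k})^r)$ children. Choose one function from each node at depth $m$ to form $\mathcal N$.

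At the leaf represented by $f$, assign the value $U(f)$. At a node $v$ of depth $k<m$, set

$$\Psi_v=\tau_k\log\sum_{v'\text{ child of }v}e^{\Psi_{v'}/\tau_k},\qquad \tau_k=240\,\delta_k\,2^{(m-k)/4}.$$

Let $\Psi$ be the value at the root. By the chain rule, its gradient is the distribution of the leaf reached by moving from each $v$ to a child $v'$ with probability $e^{(\Psi_{v'}-\Psi_v)/\tau_k}$.

Clearly $\Psi(U)\ge\max U$. Writing $j=m-k$,

$$\Psi(0)\le\sum_{k<m}\tau_k(C/\sqrt{\delta_k})^r\le60\,\varepsilon\,(2C/\sqrt\varepsilon)^r\sum_{j\ge1}2^{j(5/4-r/2)} .$$

For $r\ge3$, the last sum is less than 6. This proves (a), and it is the only step that needs $r\ge3$.

For (b), the values of $sV$ on the leaves below a node of depth $k$ lie in an interval of length $12\delta_k$. Each node value is monotone in $U$ and commutes with adding a constant. The values of that node's children therefore move by amounts in the same interval. Each transition probability consequently changes by a factor between $e^{-12\delta_k/\tau_k}$ and $e^{12\delta_k/\tau_k}$. Along a path from the root,

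$$\sum_{k<m}\frac{12\delta_k}{\tau_k}\le\frac1{20}\sum_{j\ge1}2^{-j/4}<0.3<\log\sqrt2 .\qquad∎$$

**Proof of Proposition 5.2.** The function $G_t(x,\cdot)$ is nonnegative and 4-Lipschitz on $\mathcal F$. By Lemma 4.2(c), $\langle\lambda(U_{t-1}),G_t(x,\cdot)\rangle\le2\varepsilon$ for every $x$.

Integrate the gradient of $\Psi$ along the update and use Lemma 5.1(b). This gives $\Psi(U_t)-\Psi(U_{t-1})\le2\sqrt2\,\varepsilon$. Since $\Psi(0)\le\varepsilon T$,

$$\max_{f\in\mathcal N}U_T(f)\le\Psi(U_T)\le4\varepsilon T.\tag{7}$$

Passing from $\mathcal N$ to $\mathcal F$ adds at most $\varepsilon$ per step. ∎

**Proof of Proposition 5.3.** Put $\bar G_t(f)=\int G_t(x,f)\,d\mu(x)$, which is determined by the first $t-1$ labels. Define

$$W_0=0,\qquad W_t=W_{t-1}+\bar G_t-2G_t(\theta_t,\cdot).$$

The increments are 12-Lipschitz. Both $\bar G_t$ and $G_t$ are nonnegative, so Lemma 5.1(b) gives

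$$\Psi(W_t)-\Psi(W_{t-1})\le\sqrt2\,\langle\lambda(W_{t-1}),\bar G_t\rangle-\frac2{\sqrt2}\,\langle\lambda(W_{t-1}),G_t(\theta_t,\cdot)\rangle .$$

Given the past, the right side has mean zero. Hence $\mathbb E\max W_n\le\Psi(0)\le\varepsilon n$. Since $\sum_t\bar G_t=W_n+2U_n$, inequality (7) and the net approximation yield

$$\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_t\bar G_t(f)\le10\varepsilon.\tag{8}$$

Now fix $x\in\Theta$ and write $c=c(x)$. Apply Lemma 4.2(c) to $\bar g=\frac1n\sum_tg_t$. By Markov's inequality, at least half of the indices $t$ satisfy $q_{g_t}(x,\cdot)\le4\varepsilon$ on $S_{\bar g}(x)/(2r)$. For these indices, convexity gives $S_{\bar g}(x)\subseteq8r\,S_t(x)$.

Fix such a $t$ and write $c'=c_t(x)$. Two applications of Lemma 4.2(a) give

$$S_{\bar g}(c)\subseteq4S_{\bar g}(x)\subseteq32r\,S_t(x)\subseteq128r\,S_t(c').$$

Therefore

$$c+2A_c\ \subseteq\ x+3A_c\ \subseteq\ c'+\Big(\frac1{16r}+\frac{384}{1000r}\Big)S_t(c')\ \subseteq\ c'+\frac{S_t(c')}{2r}.$$

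By (2), $w(f;c+2A_c)\le G_t(x,f)$ for every $f$. This holds for at least half of the indices, and the remaining $G_t$ are nonnegative. Thus

$$w(f;c+2A_c)\le\frac2n\sum_tG_t(x,f).$$

Integrate over $x$ and apply (8). ∎

### A.3 Proofs for Section 6

We use two further published results.

- **(F4)** Let $\alpha,\nu$ be compactly supported probability measures on $\mathbb R^r$, and let $\tau>0$. There are continuous functions $b,p$ such that $k(x,y)=\exp((\langle x,y\rangle-b(x)-p(y))/\tau)$ satisfies $\int k(x,y)\,d\alpha(x)=1$ for all $y$ and $\int k(x,y)\,d\nu(y)=1$ for all $x$. These are the Schrödinger potentials (Beurling, 1960; Nutz, 2021).
- **(F5)** If $Z$ has density $e^{-\phi}$, where $\phi:\mathbb R^r\to\mathbb R\cup\{+\infty\}$ is convex, then $2h(Z)+\mathbb E\log\det\nabla^2\phi(Z)\le r\log(2\pi e)$. This is the reverse logarithmic Sobolev inequality of Artstein-Avidan et al. (2012), in the form of Caglar et al. (2016, Theorem 1).

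**Proof of Lemma 6.1.** Define $\tau>0$ by

$$r\log(2\pi e^2\tau)=h(X)+\log|Y|-2I_0.\tag{9}$$

Apply (F4) with $\alpha$ the law of $X$ and $\nu$ uniform on $Y$. Let $(X,Z)$ have law $k\,d\alpha\,d\nu$, whose marginals are $\alpha$ and $\nu$. Give option $y$ the price $p(y)$.

Differentiating the identity $p(y)=\tau\log\int e^{(\langle x,y\rangle-b(x))/\tau}\,d\alpha(x)$ gives

$$\nabla p(y)=\mathbb E[X\mid Z=y]\in\Theta,\qquad \tau\nabla^2p(y)=\operatorname{Cov}(X\mid Z=y)\succ0.\tag{10}$$

*Regret controls an information gap.* The utility of option $y$ for type $x$ is $b(x)+\tau\log k(x,y)$. The expected best utility over $Y$ is at least the expected utility of $Z$, which is $\mathbb E\,b(X)+\tau I(X;Z)$. By (10), the gradient of utility in $y$ lies in $\Theta-\Theta$. Restricting to $Y_0$ therefore loses at most $\eta$.

For every $y$, the function $k(\cdot,y)$ is a probability density with respect to $\alpha$. Nonnegativity of relative entropy gives $\mathbb E\log k(X,\hat y)\le I(X;\hat y)\le I_0$. Hence the expected regret of $\hat y$ is at least

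$$\tau\big(I(X;Z)-I_0\big)-\eta.\tag{11}$$

*The gap is large.* The Gaussian maximizes entropy at fixed covariance, so (10) gives

$$2h(X\mid Z)\le r\log(2\pi e\tau)+\mathbb E\log\det\nabla^2p(Z).$$

Given $X=x$, the variable $Z$ has a log-concave density on $Y$ whose potential has Hessian $\nabla^2p/\tau$. By (F5),

$$2h(Z\mid X)\le r\log(2\pi e\tau)-\mathbb E\log\det\nabla^2p(Z).$$

The determinant terms are finite, because $\nabla^2p$ is continuous and positive definite on the compact set $Y$. They cancel when the two inequalities are added. Using (9),

$$2I(X;Z)=h(X)+\log|Y|-h(X\mid Z)-h(Z\mid X)\ge h(X)+\log|Y|-r\log(2\pi e\tau)=2I_0+r .$$

Thus (11) is at least $r\tau/2-\eta$, which is the stated bound. ∎

**Proof of Proposition 6.2.** Draw $\sigma$ uniformly from $\{1,\dots,T\}$, and then draw $X$ uniformly from $P_\sigma$. Put $i=I(X;\sigma)$. Then

$$h(X)=\log|\Theta|-a+i .$$

Since $h(X)\le\log|\Theta|$, we have $i\le\min\{a,\log T\}$.

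For any menu and shortlists, let $\hat y$ be the best option of $X$ in $\Lambda_\sigma$. Given $\sigma$, it takes at most $L$ values, so $I(X;\hat y)\le i+\log L$. Apply Lemma 6.1 with $I_0=i+\log L$, a number that does not depend on the menu. The result follows from

$$h(X)-2I_0\ge\log|\Theta|-a-\min\{a,\log T\}-2\log L .\qquad∎$$

### A.4 Proofs for Section 3

**Upper bound in Theorem 3.2.** Normalize $\Delta=1$. Lemma 4.1 with $c=0$, $A=B$, and $J=K$ gives a scheme that uses no data and has regret at most

$$C(KL^2)^{-1/r}.\tag{12}$$

Put $N=\min\{K,T\}$, and let $C_2\ge C_1$ be a sufficiently large absolute constant. If $N<(C_2r)^r$, then (12) suffices.

Otherwise, let $\varepsilon\le1$ be the smallest power of two with $(C_2r/\sqrt\varepsilon)^r\le N$. Then $\varepsilon\le2C_2^2r^2N^{-2/r}$. The adaptive quantizer uses at most $N$ cells at each step. Split each cell by Lemma 4.1, with $J=\lfloor K/N\rfloor\ge K/(2N)$, and let the label name the cell and the piece.

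By (2), user $t$ has regret at most $CG_t(\theta_t,f)(JL^2)^{-1/r}$. Proposition 5.2 bounds the average by

$$C\varepsilon(JL^2)^{-1/r}\le Cr^2(KNL^2)^{-1/r}.\qquad∎$$

**Upper bound in Theorem 3.1.** Put $N=\min\{K,n\}$. If $N<(C_2r^2)^r$, use (12).

Otherwise, let $\varepsilon\le1$ be the smallest power of two with $(C_2r^2/\sqrt\varepsilon)^r\le N$. Run the adaptive quantizer on the sample and freeze it. Every training encoder, and the frozen cover, has at most $N$ cells. Split each frozen cell by Lemma 4.1, with $J=\lfloor K/N\rfloor$. Proposition 5.3 bounds the risk by

$$C\varepsilon(JL^2)^{-1/r}\le Cr^4(KNL^2)^{-1/r}.$$

Here $\min\{K,n+1\}\le2N$, so this is the required bound.

The output depends on the sample only through a finite sequence of labels, so the learner is Borel. The surrogate assertion is the last sentence of Lemma 4.1. ∎

**Lower bound in Theorem 3.2.** Draw the types independently and uniformly from $\Theta$. The event that a given label sequence occurs is a product $P_1\times\dots\times P_T$ of encoder cells. Conditional on that event, $\theta_t$ is uniform on $P_t$.

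The mean of $\log(|\Theta|/|P_t|)$ is the conditional entropy of label $t$ given the earlier labels, which is at most $\log K$. Some label sequence of positive probability therefore has $a\le\log K$. Apply Proposition 6.2 to its cells, and let $\eta\to0$. ∎

**Lower bound in Theorem 3.1.** Put $T=n+1$. Draw $2T$ independent uniform points of $\Theta$, and let $\mu$ be uniform on them. Generate the training sample by drawing $n$ independent uniform indices.

Condition on the indices and the sample, which fixes the encoder and the shortlist rule. Take the first $T$ indices that were never drawn. Their points are still independent and uniform, and they carry half of the mass of $\mu$.

Condition further on their labels. These points are now uniform on encoder cells $P_1,\dots,P_T$. Proposition 6.2 supplies a menu determined by the conditioning alone. Letting $\eta\to0$, the conditional expectation of the worst-menu population regret is at least

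$$\frac{\omega}{8\pi e^2}\,L^{-2/r}\exp\Big(-\frac{a+\min\{a,\log T\}}r\Big).$$

Fixed finite nets and rational prices suffice here, so only countably many menus are needed and their supremum is measurable.

The displayed expression is convex and decreasing in $a$. Moreover, the mean of $a$ is the entropy of the label of a uniform type, which is at most $\log K$. Jensen's inequality gives the claimed bound on average over $\mu$, and hence for the supremum over $\mu$. ∎

**Proof of Corollary 3.3.** After translation, $\Theta=(\Delta/2)(Y-Y)^\circ$. By (F2) and $|D|^{2/r}\ge1/r$, we have $\omega\ge\Delta/C$. Take logarithms in Theorem 3.1. ∎

**The exception in dimension one.** Let $r=1$, and repeat the lower-bound construction with $N=\lceil2n/\log n\rceil$ atoms. Since $n=(\tfrac12+o(1))N\log N$, the coupon collector theorem shows that some index is never drawn, with probability tending to one.

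Apply Proposition 6.2 with $T=1$ to that atom, whose mass is $1/N$. For all large $n$,

$$\mathfrak R(K,n,L)\ge\frac{\omega\log n}{C\,nKL^2}.$$

For $K\ge n$, this exceeds the rate of Theorem 3.1 by a factor of order $\log n$. ∎
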